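# Noisy Oja under Drift: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank optimizer Ori of Luo et al. [1] is supported by one theorem, a dynamic regret bound for Oja's algorithm on i.i.d. data with adversarial noise. We set out to simplify its proof and found that **the theorem is false as stated**, so it has no proof at full strength. On a constant stream of length $N$, corrupting $O(\sqrt N)$ samples in a way fixed in advance forces regret $N/9$ from every initialization. The prescribed step size fails even without noise. We then give a short, self-contained proof of a corrected theorem. With a random start, i.i.d. noise, observations clipped to the unit ball, and step size $1/(2\sqrt N)$, the claimed bound holds with $\sqrt d$ improved to $O(\log d)$ and the noise coefficient $2k$ improved to $2$. In particular, the original inequality holds with its original constants in every dimension $d\ge64$.

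## 1 Introduction

Gradient-subspace optimizers save memory by keeping their state in a $k$-dimensional subspace, which must be refreshed during training. Ori [1] refreshes it with a variant of Oja's rule [2]. To justify this choice, Theorem 1 of [1] bounds the regret of Oja's rule against a slowly drifting sequence of subspaces.

The argument given there treats the rule like projected gradient ascent, charging the regret of each update to a drop in distance from the comparator. However, Oja's rule is multiplicative. A basis nearly orthogonal to the data incurs almost maximal regret while barely moving, and an adversary can cheaply steer the basis to such a position. This leaves the following question:

> *Under which assumptions is the claimed bound true, and how little is needed to prove it?*

**Our contributions are:**

- We disprove Theorem 1 of [1] for every initialization, using no drift and only observations of unit length (Theorem 1).
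- We show that even the noiseless statement needs a random start and a different step size (Proposition 2).
- We prove a corrected theorem for every rank and every drift level (Theorem 3). Its core is one potential inequality. It needs no eigengap, concentration inequality, or expansion on the Grassmannian, and it uses no lemma of [1].

## 2 Background and Related Work

**The Landscape: Regret of Oja's Rule.** For i.i.d. data and $k=1$, Allen-Zhu and Li [3] prove regret $O(\sqrt{N/\delta}\,\log(d/\delta))$ with probability $1-\delta$. The dependence on $\delta$ prevents this from directly giving a $\sqrt N$ rate in expectation. Marinov et al. [4] and Garber [5] study perturbed stochastic streams. The guarantee for Oja's rule in [4] restricts the total noise to $\sqrt N$, a budget that our counterexample to [1] exceeds.

The closest results are two recent ones. Zheng [6] shows that any fixed step size can suffer linear regret on an oblivious sequence. Viewed as corrupted i.i.d. streams, the periodic sequences there carry noise linear in $N$, which the bound of [1] pays for. Our example needs only $O(\sqrt{dN})$ corruptions. Buzaglo et al. [7] handle all oblivious sequences by drawing a heavy-tailed random step size. Their proof uses complex analysis, and their bound has an extra factor $\sqrt{\log N}$, so it does not yield the inequality of [1].

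**The Mechanism: Growth of a Matrix Product.** Several of our tools are borrowed, and we prove what we need of each.

- Reading the learner's gain from the growth of the unnormalized iterate is standard [3, 7], as is applying the transposed product to a top eigenvector [3, 8].
- The reduction from rank $k$ to rank one by exterior powers appears in Pham et al. [9]. The Gaussian determinant estimate for the start appears in [7].
- The drift term comes from Zinkevich's analysis [10], applied to an auxiliary sequence as in Nemirovski et al. [11].
- Our counterexample exchanges an expanding and a contracting direction, a device known from the theory of Lyapunov exponents [12].

The ingredient we have not seen elsewhere is the potential in Lemma 4, which bounds the growth directly in expectation.

## 3 The Noisy Oja Update

We first recall the claim of [1], then show how it fails. All proofs are in Appendix A.

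### 3.1 The Claimed Guarantee

Let $1\le k<d$. There are $S$ steps of $T$ updates each. Put $N=ST$ and $s(\zeta)=\lceil\zeta/T\rceil$. The data $x_1,\dots,x_N\in\mathbb R^d$ are i.i.d. with $\|x_\zeta\|\le1$. The learner sees $\hat x_\zeta=x_\zeta+y_\zeta$ and updates an orthonormal basis $Q^{(\zeta)}\in\mathbb R^{d\times k}$ by

$$Q^{(\zeta+1)}=\mathrm{QR}\big((I+\eta\,\hat x_\zeta\hat x_\zeta^\top)Q^{(\zeta)}\big),\qquad P^{(\zeta)}=Q^{(\zeta)}(Q^{(\zeta)})^\top. \tag{1}$$

The comparators $P_1,\dots,P_S$ are rank-$k$ orthogonal projectors with $\|P_s-P_{s+1}\|_F\le\lambda$. Writing $\|\cdot\|$ for the Euclidean or spectral norm, define

$$R_S=\sum_{\zeta=1}^N\langle P_{s(\zeta)}-P^{(\zeta)},x_\zeta x_\zeta^\top\rangle,\qquad E_{\rm tot}=\sum_{\zeta=1}^N\|\hat x_\zeta\hat x_\zeta^\top-x_\zeta x_\zeta^\top\|,\qquad B=\frac k2+(S-1)\sqrt k\,\lambda .$$

Theorem 1 of [1] asserts that, for possibly adversarial noise, the step size $\eta_0=\sqrt{B/(kdN)}$ gives

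$$\mathbb E[R_S]\le2\sqrt{kdNB}+2kE_{\rm tot}. \tag{2}$$

### 3.2 The Phenomenon of Over-Alignment

**A short burst of noise.** On a constant stream, the iterate aligns with the data exponentially fast. Its position is then so predictable that a fixed quarter turn leaves it exponentially close to orthogonal. Recovery takes about as long as the alignment did.

**Theorem 1 (Linear regret from few corruptions).** *Let $k=1$ and $d\ge2$, let $N$ be a multiple of $4$, and let $112/N\le\eta\le1$. Take $x_\zeta=e_1$ and $P_s=e_1e_1^\top$ throughout, so that $\lambda=0$. There is a deterministic noise sequence with $\|\hat x_\zeta\|=1$ and $E_{\rm tot}\le7/\eta$ such that $R_S\ge N/9$ for every unit vector $Q^{(1)}$.*

A constant stream is i.i.d., and this comparator is optimal for it. At $\eta_0=1/\sqrt{2dN}$, the right side of (2) is at most $15\sqrt{2dN}$. Hence (2) fails for large $N$, however the start is chosen. For example, at $d=2$ and $N=10^6$ it promises regret at most $30{,}000$, while the regret exceeds $111{,}000$. No change of constants repairs this.

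**The cost of initialization.** Without noise, a deterministic start with $k=1$ has regret $N$ on a constant stream of unit vectors orthogonal to it. A random start does better, but not well enough for $\eta_0$.

**Proposition 2 (Noiseless lower bound).** *Let $k=1$ and $\eta>0$, and fix any law for $Q^{(1)}$. For some $i\in[d]$, the noiseless stream $x_\zeta=e_i$ with $P_s=e_ie_i^\top$ has*

$$\mathbb E[R_S]\ge-\frac1{2\eta}\log\Big(\frac1d+(1+\eta)^{-2N}\Big).$$

At $\eta_0$ this is $(\frac12\log d-o(1))\sqrt{2dN}$ as $N\to\infty$, whereas (2) promises $\sqrt{2dN}$. The two are incompatible for $d\ge8$.

**Where the original argument breaks.** The proof in [1] asserts that a noiseless update changes $\frac12\|P^{(\zeta)}-P_s\|_F^2$ by at most $-2\eta\langle P_s-P^{(\zeta)},x_\zeta x_\zeta^\top\rangle+4kd\eta^2$. Take $Q^{(\zeta)}=e_2$, $x_\zeta=e_1$ and $P_s=e_1e_1^\top$. The iterate does not move, so the assertion reads $0\le-2\eta+4d\eta^2$. This is false for $0<\eta<1/(2d)$.

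## 4 Dynamic Regret Analysis with a Random Start

Section 3 exposes three obstacles: the start, the step size, and noise that is coordinated across time. We therefore randomize the start, retune the step, and take the pairs $(x_\zeta,y_\zeta)$ to be i.i.d. The noise may still be biased and may depend arbitrarily on its own sample. To allow unbounded noise, we feed the update the clipped observation

$$\bar x_\zeta=\hat x_\zeta/\max\{1,\|\hat x_\zeta\|\}.$$

When $\|\hat x_\zeta\|\le1$, which the proof in [1] implicitly assumes, the update is exactly (1).

**Theorem 3 (Randomly initialized Oja under $\lambda$-drift).** *Let the pairs $(x_\zeta,y_\zeta)$ be i.i.d. with $\|x_\zeta\|\le1$. Let $Q^{(1)}=\mathrm{QR}(\Gamma)$ for an independent $d\times k$ standard Gaussian matrix $\Gamma$, and run (1) on $\bar x_\zeta$ with $0<\eta\le1$. For all comparators with drift at most $\lambda$, even ones chosen after seeing the whole run,*

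$$\mathbb E[R_S]\le\frac{k\log(4d)}{2\eta}+\frac{13}2\eta N+\frac{11}2\eta^3N^2+\sqrt{2NB}+2\,\mathbb E[E_{\rm tot}]. \tag{3}$$

*In particular, $\eta=1/(2\sqrt N)$ gives*

$$\mathbb E[R_S]\le\big(5+\log(4d)\big)\sqrt{2kNB}+2\,\mathbb E[E_{\rm tot}]. \tag{4}$$

The first term of (4) is the first term of (2) multiplied by $(5+\log(4d))/\sqrt{2d}$. This factor decreases in $d$. It is below $4$ for all $d\ge2$ and below $1$ for $d\ge64$. The step size requires no knowledge of $\lambda$.

The original step size also works in a range of drift levels. Under the hypotheses of Theorem 3, $\eta_0$ gives (2), with $E_{\rm tot}$ read in expectation, whenever

$$kd\ge64\qquad\text{and}\qquad \tfrac k2\log(4d)\le B\le\tfrac18(kd)^2. \tag{5}$$

## 5 Conclusion

The regret bound claimed for noisy Oja fails because a well-aligned iterate is easy to misdirect. For i.i.d. noise and a random start, an elementary potential recovers the bound with better dependence on the dimension and the noise. These results concern only the theorem of [1], not its experiments. Appendix B lists what we leave open.

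## A Proofs

The main tool says that Oja's rule, started at the optimum, stays nearly optimal for about $1/\eta^2$ updates. Transposing the product of the updates will turn this into a guarantee from a random start.

**Lemma 4 (Staying near the top).** *Let $A_1,\dots,A_N$ be i.i.d. symmetric matrices with $0\preceq A_\zeta\preceq I$ and mean $\bar A$. Let $v$ be a unit eigenvector of $\bar A$ for its largest eigenvalue $\mu$. For $0<\eta\le1$, put $u_1=v$ and $u_{\zeta+1}=(I+\eta A_\zeta)u_\zeta/\|(I+\eta A_\zeta)u_\zeta\|$. Then*

$$\sum_{\zeta=1}^N\mathbb E\big[\mu-u_\zeta^\top\bar Au_\zeta\big]\le\frac{11}2\big(\eta N+\eta^3N^2\big).$$

### A.1 Proof of Lemma 4

For $0\le h<\mu$, let $\Pi_h$ project onto the eigenspaces of $\bar A$ with eigenvalue at most $h$. For a unit vector $u$, put $q(h)=u^\top\Pi_hu$ and $p(h)=1-q(h)$, and define

$$G(u)=\int_0^\mu q^2\,dh,\qquad D(u)=\int_0^\mu pq\,dh.$$

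Then $\mu-u^\top\bar Au=\int_0^\mu q\,dh=G(u)+D(u)$, and $G(v)=0$. Our potential is $G$. We square $q$ so that the errors of order $\eta^2$ carry a factor $pq$, which the first-order decrease can absorb.

**One threshold.** Fix $h$ and write $\Pi=\Pi_h$. The matrix $K=\Pi-qI=p\Pi-q(I-\Pi)$ satisfies

$$u^\top Ku=0,\qquad\|Ku\|^2=pq,\qquad\|K\|\le1.$$

For $0\preceq A\preceq I$, let $z=u+\eta Au$ and $u'=z/\|z\|$, and let $q',p'$ be the values of $q,p$ at $u'$. Since $q'-q=z^\top Kz/\|z\|^2$ and $\|z\|\ge1$,

$$(q'-q)^2\le\big(2\eta\sqrt{pq}+\eta^2\big)^2\le4\eta^2pq+3\eta^3,$$

where we used $\sqrt{pq}\le\frac12$ and $\eta\le1$. Expanding $\big\|(I-\Pi)(u'-\|z\|u)\big\|^2\ge0$ gives

$$p'\ge2u^\top(I-\Pi)z-p\|z\|^2=p-2\eta\,u^\top KAu-\eta^2p\|Au\|^2.$$

Thus $q'-q\le2\eta\,u^\top KAu+\eta^2p$. Substituting both bounds into $q'^2-q^2=2q(q'-q)+(q'-q)^2$ yields

$$q'^2-q^2\le4\eta\,q\,u^\top KAu+6\eta^2pq+3\eta^3. \tag{6}$$

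**All thresholds.** Taking the expectation over $A$ replaces it by $\bar A$ on the right of (6). Since $u^\top Ku=0$ and $(I-\Pi)(\bar A-hI)\succeq0$,

$$u^\top K\bar Au=u^\top K(\bar A-hI)u\le-p(h)\,u^\top\Pi(hI-\bar A)u=-p(h)\int_0^hq\le-p(h)\int_0^hpq.$$

Moreover $\int_0^\mu p(h)q(h)\big(\int_0^hpq\big)\,dh=D^2/2$, where $D=D(u)$. Integrating (6) and using $\mu\le1$, we obtain

$$\mathbb E[G(u')]-G(u)\le-2\eta D^2+6\eta^2D+3\eta^3\le-2\eta^2D+11\eta^3. \tag{7}$$

The last inequality is $2\eta(D-2\eta)^2\ge0$.

**Summing over updates.** As $A_\zeta$ is independent of $u_\zeta$, we may apply (7) at each update and telescope. Since $G(u_1)=0$ and $G,D\ge0$, this gives

$$\mathbb E[G(u_\zeta)]\le11\eta^3(\zeta-1),\qquad\sum_{\zeta=1}^N\mathbb E[D(u_\zeta)]\le\frac{11}2\eta N.$$

Sum the first bound over $\zeta$ and add the second. ∎

### A.2 Proof of Theorem 3

Put $X_\zeta=\bar x_\zeta\bar x_\zeta^\top$, $\Sigma=\mathbb E[X_\zeta]$ and $Z_\zeta=X_\zeta-\Sigma$. Let $\mu$ be the sum of the $k$ largest eigenvalues of $\Sigma$. We compare the gains of the learner and of the comparator with $N\mu$, and then remove the noise.

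**Reduction to rank one.** Give $\bigwedge^k\mathbb R^d$ its usual inner product. If $w(Q)$ denotes the wedge of the columns of $Q$, this means $\langle w(U),w(Q)\rangle=\det(U^\top Q)$. For symmetric $X$, define

$$X^{[k]}(a_1\wedge\dots\wedge a_k)=\sum_{i=1}^k a_1\wedge\dots\wedge Xa_i\wedge\dots\wedge a_k.$$

This operator is linear in $X$, and $\langle w(Q),X^{[k]}w(Q)\rangle=\langle QQ^\top,X\rangle$ for orthonormal $Q$. The $k$-fold wedges of an orthonormal eigenbasis of $X$ form an orthonormal eigenbasis of $X^{[k]}$, whose eigenvalues are the corresponding sums.

Hence $A_\zeta=X_\zeta^{[k]}$ satisfies $0\preceq A_\zeta\preceq I$. Its mean $\bar A=\Sigma^{[k]}$ has top eigenvalue $\mu$ with eigenvector $v=w(V)$, where $V$ holds $k$ top eigenvectors of $\Sigma$. A wedge containing $\bar x_\zeta$ twice vanishes, so for every $Q$,

$$w\big((I+\eta X_\zeta)Q\big)=(I+\eta A_\zeta)\,w(Q). \tag{8}$$

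Up to sign, $w_\zeta=w(Q^{(\zeta)})$ therefore follows the recursion of Lemma 4, started at $w_1$ instead of $v$.

**The learner's gain.** Let $M=(I+\eta A_N)\cdots(I+\eta A_1)$. For a unit vector $u$ with $r=u^\top A_\zeta u$, we have $(1+\eta r)^2\le\|(I+\eta A_\zeta)u\|^2\le1+2\eta r+\eta^2$. So $\log\|(I+\eta A_\zeta)u\|$ is within $\eta^2/2$ of $\eta r$. These logarithms telescope along a run. For the runs from $w_1$ and from $v$, using Lemma 4 for the latter, we get

$$\mathbb E\log\|Mw_1\|\le\eta\sum_\zeta\mathbb E\langle P^{(\zeta)},X_\zeta\rangle+\frac{\eta^2N}2,\qquad \mathbb E\log\|Mv\|\ge\eta N\mu-6\eta^2N-\frac{11}2\eta^4N^2. \tag{9}$$

By (8), $M^\top v=\|M^\top v\|\,w(U)$ for an orthonormal $U$ that is independent of $\Gamma$. Therefore

$$\|Mw_1\|\ge|\langle M^\top v,w_1\rangle|=\|M^\top v\|\,\frac{|\det(U^\top\Gamma)|}{\det(\Gamma^\top\Gamma)^{1/2}}.$$

Hadamard's and Jensen's inequalities give $\mathbb E\log\det(\Gamma^\top\Gamma)\le k\log d$. The matrix $U^\top\Gamma$ is a $k\times k$ standard Gaussian. By Gram–Schmidt, its squared determinant is a product of variables with laws $\chi^2_k,\dots,\chi^2_1$. Each has expected logarithm at least $\mathbb E\log\chi_1^2=-1.27\ldots>-\log4$.

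Finally, $M^\top$ has the same law as $M$, because the factors are symmetric and i.i.d. Thus $\mathbb E\log\|Mw_1\|\ge\mathbb E\log\|Mv\|-\frac k2\log(4d)$, and (9) gives

$$\sum_\zeta\mathbb E\langle P^{(\zeta)},X_\zeta\rangle\ge N\mu-\frac{k\log(4d)}{2\eta}-\frac{13}2\eta N-\frac{11}2\eta^3N^2. \tag{10}$$

**The comparator's gain.** Let $\theta=\sqrt{2B/N}$ and $W_1=0$. For the analysis only, let $W_{\zeta+1}$ be the projection of $W_\zeta+\theta Z_\zeta$ onto the ball $\|W\|_F\le\sqrt k$. This ball contains $P=P_{s(\zeta)}$, so

$$2\theta\langle P-W_\zeta,Z_\zeta\rangle\le\|W_\zeta-P\|_F^2-\|W_{\zeta+1}-P\|_F^2+\theta^2\|Z_\zeta\|_F^2.$$

The first squared distance is $k$. Each change of comparator increases the squared distance by $2\langle W_{sT+1},P_s-P_{s+1}\rangle\le2\sqrt k\lambda$. The distance terms therefore sum to at most $2B$ on every sample path.

Now $\mathbb E\langle W_\zeta,Z_\zeta\rangle=0$, because $W_\zeta$ depends only on earlier samples. Also $\mathbb E\|Z_\zeta\|_F^2\le1$ and $\langle P_s,\Sigma\rangle\le\mu$. Hence

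$$\sum_\zeta\mathbb E\langle P_{s(\zeta)},X_\zeta\rangle\le N\mu+\frac B\theta+\frac{\theta N}2=N\mu+\sqrt{2NB}. \tag{11}$$

**The noise.** Fix $\zeta$ and drop it from the notation. The matrix $\Delta=P_{s(\zeta)}-P^{(\zeta)}$ has $\|\Delta\|\le1$. Clipping is projection onto the unit ball, so it does not increase the distance to $x$ or to $-x$. With $a=\hat x-x$ and $b=\hat x+x$,

$$\langle\Delta,xx^\top-\bar x\bar x^\top\rangle=(x-\bar x)^\top\Delta(x+\bar x)\le\|a\|\|b\|\le2\|\hat x\hat x^\top-xx^\top\|.$$

The last step holds because $\hat x\hat x^\top-xx^\top=\frac12(ab^\top+ba^\top)$ has norm $\frac12(|a^\top b|+\|a\|\|b\|)$. Consequently $R_S\le\sum_\zeta\langle P_{s(\zeta)}-P^{(\zeta)},X_\zeta\rangle+2E_{\rm tot}$. Together with (10) and (11), this proves (3).

**Choosing the step.** At $\eta=1/(2\sqrt N)$, the first four terms of (3) total at most $(k\log(4d)+4+\sqrt{2B})\sqrt N$. Since $2B\ge k$, each of $k$, $1$ and $\sqrt{2B}$ is at most $\sqrt{2kB}$. This proves (4). ∎

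**Remark (the original step size).** Assume (5), and note that $\sqrt{kdNB}=B/\eta_0=kd\,\eta_0N$. If $\eta_0>1$, then (2) follows from $R_S\le N$. Otherwise apply (3). Its first term is at most $B/\eta_0$. The next three total

$$\eta_0N\Big(\frac{13}2+\frac{11B}{2kd}+\sqrt{2kd}\Big)\le\eta_0N\Big(\frac{13}2+\frac{11}{16}kd+\sqrt{2kd}\Big)\le kd\,\eta_0N,$$

using $kd\ge64$. This gives (2).

### A.3 Proof of Theorem 1

Write $N=4n$ and $m=\lceil6/\eta\rceil$. Then $m\le7/\eta\le n/4$ and $(1+\eta)^m\ge7$.

**The quarter turn.** Let $c$ and $a$ be unit vectors in the plane of $e_1,e_2$, with $a$ at angle $\varphi$ ahead of $c$. The map $I+\eta aa^\top$ turns $c$ forward by an angle that depends continuously on $\varphi$. This angle is $0$ at $\varphi=0$. At $\varphi=\pi/4$ it is

$$\arctan\frac{\eta}{2+\eta}\ge\frac{\pi\eta}{12}\ge\frac\pi{2m}.$$

We can therefore choose unit vectors $a_1,\dots,a_m$ that successively turn $e_1$ by exactly $\pi/(2m)$ each. The product $F=(I+\eta a_ma_m^\top)\cdots(I+\eta a_1a_1^\top)$ has $e_1^\top Fe_1=0$, and its singular values lie in $[1,(1+\eta)^m]$.

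Set $\hat x_{2n+j}=a_j$ for $j\in[m]$, and leave all other samples clean. Then $E_{\rm tot}\le m\le7/\eta$.

**The regret.** Let $\alpha_\zeta\in[0,\pi/2]$ be the angle between the lines of $Q^{(\zeta)}$ and $e_1$, so that $R_S=\sum_\zeta\sin^2\alpha_\zeta$. A clean update divides $\tan\alpha_\zeta$ by $1+\eta$ and multiplies $\cos\alpha_\zeta$ by at most $1+\eta$.

If $\alpha_\zeta\ge\pi/4$ for all $\zeta\le n$, then $R_S\ge n/2=N/8$. Otherwise $\sin\alpha_{2n+1}\le(1+\eta)^{-n}$, and the properties of $F$ give

$$\cos\alpha_{2n+m+1}=\frac{|e_1^\top FQ^{(2n+1)}|}{\|FQ^{(2n+1)}\|}\le\|F\|\sin\alpha_{2n+1}\le(1+\eta)^{m-n}.$$

For every integer $0\le j\le n/2$, it follows that

$$\cos\alpha_{2n+m+1+j}\le(1+\eta)^{m+j-n}\le(1+\eta)^{-m}\le\tfrac17.$$

These updates alone contribute at least $\frac{48}{49}\cdot\frac n2\ge\frac N9$. ∎

### A.4 Proof of Proposition 2

Choose $i$ with $\mathbb E(e_i^\top Q^{(1)})^2\le1/d$. Put $c_\zeta=(e_i^\top Q^{(\zeta)})^2$, so that $R_S=N-\sum_\zeta c_\zeta$. Computing the squared norm of the unnormalized final iterate in two ways gives

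$$c_1(1+\eta)^{2N}+(1-c_1)=\prod_{\zeta=1}^N\big(c_\zeta(1+\eta)^2+1-c_\zeta\big)\ge(1+\eta)^{2(N-R_S)},$$

where the inequality is weighted AM–GM. Hence

$$e^{-2\eta R_S}\le(1+\eta)^{-2R_S}\le c_1+(1+\eta)^{-2N}.$$

Take expectations and apply Jensen's inequality. ∎

## B Limitations

**Adversarial noise.** Theorem 3 is a corrected statement, not the original one. Theorem 1 shows that a deterministic step of order $N^{-1/2}$ requires some restriction on the noise. We do not claim that independence is the weakest such restriction.

**Constants and step sizes.** For $d<64$, we claim the first term of (2) only up to a factor of $4$. For the original step $\eta_0$, we prove (2) in the range (5), and Proposition 2 refutes it at $k=1$, $\lambda=0$, $d\ge8$. We do not settle the remaining cases.

**Drifting data.** As in [1], the comparator drifts while the data distribution stays fixed. Theorem 3 says nothing about tracking a distribution that itself changes.
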